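# Curved Solutions for Wide Networks with Piecewise Linear Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shevchenko, Kungurtsev and Mondelli proved that a wide two-layer ReLU network, trained by noisy SGD with weight decay, becomes piecewise linear as the noise vanishes. They suggested that their approach may extend to other piecewise linear activations. We determine how far their theorem extends. Among piecewise linear activations that vanish at zero, it holds for leaky ReLUs and for no others. For every remaining activation, including ReLU6 and hard tanh, and in every input dimension, the predictor converges to a curved function on an open set of datasets. For leaky ReLUs on the line, we find the exact condition on the inverse temperature $\beta$ and the weight decay $\lambda$. On every nontrivial dataset, all limits are piecewise linear if and only if $\beta\lambda\to\infty$; the known sufficient condition was $\beta\lambda^{7/4}\to\infty$. The optimal rate is $(\beta\lambda)^{-1/2}$. Finally, we give a four-point dataset that attains their bound of three knots per interval, whose tightness they left open.

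## 1 Introduction

A two-layer network with $N$ piecewise linear neurons can have order $N$ knots, but trained networks often have far fewer. Shevchenko, Kungurtsev and Mondelli [SKM22] explained this for univariate ReLU networks in the mean-field regime. There, noisy SGD with inverse temperature $\beta$ and weight decay $\lambda$ converges to a Gibbs distribution over neurons. They showed that, as $\beta\lambda^{7/4}\to\infty$, the resulting predictor approaches a piecewise linear function with at most three knots in each closed interval between consecutive inputs. Liang, Jacobs and Montúfar [LJM26] extended piecewise linearity to multivariate ReLU networks with non-vanishing weight decay.

The concluding section of [SKM22] singles out two properties of ReLU as apparently crucial: a Dirac-like second derivative and linear growth. Every piecewise linear activation has both. That section also asks whether three knots can occur. We address the following questions:

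> *Which piecewise linear activations lead noisy SGD to a piecewise linear predictor? How little weight decay is enough? Can the number of knots be lowered?*

**Theorem (Informal).** *Let $\sigma$ be piecewise linear with $\sigma(0)=0$, and consider univariate regression with vanishing noise.*

1. *If $\sigma$ has a breakpoint other than $0$, the predictor converges to a curved function on an open set of datasets, even with constant weight decay.*
2. *If $0$ is the only breakpoint, all limits are piecewise linear exactly when $\beta\lambda\to\infty$.*
3. *For ReLU, three knots occur in one interval on an open set of datasets, and they never occur in two intervals.*

As an example, sample $\log(1+x)$ at $x=1,\dots,10$ and use any small fixed weight decay. With ReLU, the limits are piecewise linear. With $\mathrm{ReLU6}(z)=\min\{z_+,6\}$, the limit is continuously differentiable on $[0,\infty)$ and strictly concave on $[2,\infty)$.

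The reason is that the potential felt by one neuron can be minimized along a whole segment of a ray in parameter space. For ReLU, all neurons on a ray share one knot, so this degeneracy is invisible. A breakpoint away from $0$ gives a knot that moves along the ray. The noise, however weak, spreads the neurons over the segment, and their knots fill an interval.

**Organization of the paper.** Section 2 reviews related work, and Section 3 sets up the model. Section 4 states the results, which are proved in Sections 5 and 6. Section 7 compares them with earlier results, and Section 8 concludes. Three standard arguments are given in Appendix A.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\mu\|$ for the total variation norm, and $\tilde x=(x,1)$. A dataset consists of distinct inputs $X=(x_1,\dots,x_M)$ in $\mathbb R^d$ and labels $y\in\mathbb R^M$, and $f(X)=(f(x_i))_{i\le M}$. Piecewise linear functions are continuous and have finitely many pieces. The positive constants $c,C$ may change from line to line.

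## 2 Related Work

The mean-field description of noisy SGD and its convergence to the minimizer of a free energy are due to [MMN18]. Convex-analytic treatments of this free energy appear in [NWS22, Chi22]. The shape of the minimizer at low temperature is studied in [SKM22, LJM26], which are the works closest to ours.

A parallel line of work studies the noiseless objective. For ReLU with all parameters penalized, every minimizer uses finitely many directions [dDB20, DBC26]. On the line, with a free skip connection, the minimum-norm interpolant is unique and has at most $M-1$ knots [BF23]. Uniqueness can fail without the skip connection [KMP25]. If the biases are not penalized, curved minimizers coexist with piecewise linear ones [SESS19, Han21].

We use several ideas from this literature. We construct datasets by first choosing a dual certificate, as in [KMP25]. The decomposition into activation cells is used in [dDB20]. Localizing a measure through the quadratic decay of a certificate is standard in super-resolution [CF13]. The spreading of a Gibbs measure over a manifold of minima goes back to [Hwa80]. Our potential is non-smooth and depends on the measure itself, so we prove the version we need.

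## 3 Preliminaries

### 3.1 Mean-field Background

Throughout, $\sigma$ is piecewise linear and not linear, $\sigma(0)=0$, and $\ell$ is its Lipschitz constant. We write $c_z$ for the jump of $\sigma'$ at a breakpoint $z$, and $\mathcal B$ for the set of nonzero breakpoints. We call $\sigma$ a *leaky ReLU* if $\mathcal B=\emptyset$. This includes ReLU and the absolute value.

A neuron has parameters $\theta=(a,u)$, with $u=(w,b)\in\mathbb R^{d+1}$, and output $\phi(x,\theta)=a\,\sigma(u\cdot\tilde x)$. A probability density $\rho$ with finite second moment has predictor $f_\rho(x)=\int\phi(x,\theta)\rho(\theta)\,d\theta$ and free energy
$$
\mathcal F(\rho)=\frac1{2M}|f_\rho(X)-y|^2+\frac\lambda2\int|\theta|^2\rho+\frac1\beta\int\rho\log\rho .
$$

Set $\kappa=\beta\lambda$ and $\Phi(\theta)=(\phi(x_i,\theta))_{i\le M}$. For $r\in\mathbb R^M$, let $g_r(u)=\sum_i r_i\sigma(u\cdot\tilde x_i)$ and
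$$
V_r(\theta)=\tfrac12|\theta|^2-r\cdot\Phi(\theta)=\tfrac12\big(a-g_r(u)\big)^2+\tfrac12\big(|u|^2-g_r(u)^2\big). \tag{3.1}
$$
Let $\mathcal D$ be the convex set of $r$ with $\limsup_{|u|\to\infty}|g_r(u)|/|u|<1$. For $r\in\mathcal D$, there are $\delta,C>0$ such that
$$
r\cdot\Phi(\theta)\le\tfrac{1-\delta}2|\theta|^2+C|\theta|. \tag{3.2}
$$
A small change of $(X,r)$ changes $g_r(u)$ by at most a small multiple of $|u|$. Hence the condition $r\in\mathcal D$ is open in $(X,r)$, and (3.2) holds locally uniformly.

For $r\in\mathcal D$, let $\rho_{\kappa,r}=e^{-\kappa V_r}/Z(r)$ be the Gibbs density. Its self-consistency equation is
$$
y=\int\Phi\,\rho_{\kappa,r}+\lambda Mr. \tag{3.3}
$$
This says that $r$ is a critical point of the strictly convex function
$$
E(r)=\kappa^{-1}\log Z(r)+\tfrac{\lambda M}2|r|^2-r\cdot y .
$$

**Lemma 3.1 (Gibbs minimizer).** *If $r\in\mathcal D$ solves (3.3), then $\rho_{\kappa,r}$ is the unique minimizer of $\mathcal F$.*

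In that case we call the predictor of $\rho_{\kappa,r}$ the *Gibbs predictor* and denote it by $f_{\beta,\lambda}$. We prove its existence wherever we use it.

A *schedule* is a sequence of pairs $(\beta,\lambda)$ with $\lambda>0$, $\beta\to\infty$ and $\lambda\to\bar\lambda\in[0,\infty)$. A *limit predictor* is a locally uniform limit of $f_{\beta,\lambda}$ along a subsequence of a schedule.

### 3.2 Approximation of the Activation

The link with SGD requires bounded smooth neurons. A *truncation* is a sequence of neurons $\phi_m$, each bounded in $\theta$, such that
$$
|\phi_m(x,\theta)-\phi(x,\Pi_m\theta)|\le\epsilon_m(x)(1+|\theta|^2),
$$
where $\epsilon_m(x)\to0$, $|\Pi_m\theta|\le|\theta|$ and $\Pi_m\theta\to\theta$. For example, let $\Pi_m$ apply $v\mapsto m\tanh(v/m)$ to each coordinate, and mollify $\sigma$ at scale $1/m$. The truncated softplus neurons of [SKM22] also qualify, along any sequence on which both of their parameters $\tau,m$ diverge.

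Noisy SGD trains the network $\hat f=N^{-1}\sum_j\phi_m(\cdot,\theta_j)$ by drawing a uniform index $i$ and updating
$$
\theta_j\leftarrow\theta_j+\varepsilon\big[(y_i-\hat f(x_i))\nabla_\theta\phi_m(x_i,\theta_j)-\lambda\theta_j\big]+\sqrt{2\varepsilon/\beta}\;\mathcal N(0,I).
$$
We recall the result of [MMN18, Theorems 3 and 4]. Suppose that $\phi_m$ has bounded derivatives up to order four, and that the initialization is i.i.d. from a sub-Gaussian density of finite entropy. Let first $N\to\infty$ and $\varepsilon\to0$, with $N/\log(N/\varepsilon)\to\infty$ and $\varepsilon\log(N/\varepsilon)\to0$, and then let $t\to\infty$. Then the output after $\lfloor t/\varepsilon\rfloor$ steps converges almost surely to $f^m_{\beta,\lambda}$, the predictor of the minimizer of the free energy built from $\phi_m$.

**Lemma 3.2 (Removing the truncation).** *If $f_{\beta,\lambda}$ exists, then $f^m_{\beta,\lambda}\to f_{\beta,\lambda}$ pointwise for every truncation.*

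Thus $f_{\beta,\lambda}$ is the function learnt by a wide network at convergence, whichever truncation is used.

## 4 Main Results

Our main result is that one breakpoint away from the origin destroys piecewise linearity.

**Theorem 1 (Curved limits).** *Suppose that $\sigma$ is not a leaky ReLU. Fix $d\ge1$, $M\ge3$ and $\bar\lambda\ge0$. For every dataset in some nonempty open subset of $(\mathbb R^d\times\mathbb R)^M$, there are a unit vector $p\in\mathbb R^{d+1}$ and a function $F$ with the following properties.*

*(i) Along every schedule with $\lambda\to\bar\lambda$ and $\beta\lambda\to\infty$, the Gibbs predictor eventually exists and converges locally uniformly to $x\mapsto F(p\cdot\tilde x)$.*

*(ii) The numbers $p\cdot\tilde x_i$ are distinct. On an open interval containing $p\cdot\tilde x_3,\dots,p\cdot\tilde x_M$, the derivative $F''$ is continuous and nowhere zero.*

On the line, the limit is therefore strictly convex or strictly concave across $M-2$ of the $M$ inputs. For capped ReLUs, an explicit open set is available.

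**Theorem 2 (Concave data).** *Let $\sigma(z)=\min\{z_+,h\}$ with $h>0$, let $d=1$ and $M\ge3$, and suppose $0<x_1<\dots<x_M$. Put $x_0=y_0=0$ and $\Delta_i=(y_{i+1}-y_i)/(x_{i+1}-x_i)$. Assume that*
$$
\Delta_0>\Delta_1>\dots>\Delta_{M-1}>0,\qquad(\Delta_0-\Delta_1)x_1^2<\Delta_1,\qquad y_M\sqrt{1+x_M^2}<h^2 .
$$
*Then, for every sufficiently small $\bar\lambda\ge0$, the Gibbs predictor converges as $\lambda\to\bar\lambda$ and $\beta\lambda\to\infty$. The limit is $C^1$ on $[0,\infty)$ and strictly concave on $[x_2,\infty)$.*

For the example of Section 1, the last two conditions read $\log\frac43<\log\frac32$ and $\sqrt{101}\log11<36$, and both hold.

For leaky ReLUs, the outcome is decided by the product $\kappa=\beta\lambda$.

**Theorem 3 (Exact threshold).** *Let $\sigma$ be a leaky ReLU, $d=1$, $M\ge2$, $x_1<\dots<x_M$ and $y\ne0$. The Gibbs predictor exists for all $\beta,\lambda>0$, every schedule has limit predictors, and $R:=\sup_{r\in\mathcal D}r\cdot y$ is finite.*

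*(i) For all $\beta,\lambda>0$, there is a piecewise linear function $\hat f$ with at most $3M$ knots such that*
$$
|f_{\beta,\lambda}(x)-\hat f(x)|\le\ell\sqrt{1+x^2}\,\sqrt{\frac{2(R+1/\kappa)}{\kappa}}\qquad\text{for all }x\in\mathbb R .
$$

*(ii) If $\kappa\to\infty$, every limit predictor is piecewise linear.*

*(iii) If $\kappa$ stays bounded, every limit predictor is $C^2$, interpolates the data, and is not affine on $[x_1,x_M]$. In particular, it is not piecewise linear.*

Theorems 1 and 3 together classify the activations.

**Corollary 4.1 (Classification).** *Let $d=1$, and fix a schedule with $\beta\lambda\to\infty$. All limit predictors of all datasets with $M\ge2$ are piecewise linear if and only if $\sigma$ is a leaky ReLU.*

The case $y=0$, which Theorem 3 omits, has $f_{\beta,\lambda}=0$. Finally, one dataset shows that neither the three knots of [SKM22] nor the rate in Theorem 3(i) can be improved.

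**Theorem 4 (Three knots and the optimal rate).** *Let $\sigma$ be ReLU and $d=1$, and consider a schedule with $\lambda\to\bar\lambda\ge0$ and $\kappa\to\infty$. Define*
$$
f^*(x)=\big(x+\tfrac43\big)_++\big(-\tfrac34-x\big)_+-\big(x-\tfrac43\big)_+,\qquad r^*=\big(\tfrac{12}5,-3,\tfrac{15}4,-\tfrac52\big),
$$
*and take $X=(-2,-\frac43,\frac43,2)$ and $y=f^*(X)+4\bar\lambda r^*$.*

*(i) We have $f_{\beta,\lambda}\to f^*$. For all datasets close to $(X,y)$, every limit predictor has exactly three knots in $[x_2,x_3]$.*

*(ii) There is $c>0$ such that, eventually along the schedule, every piecewise linear $\hat f$ with $K$ knots satisfies*
$$
\sup_{[x_2,x_3]}|f_{\beta,\lambda}-\hat f|\ge c\,(K+1)^{-2}\kappa^{-1/2}.
$$

*(iii) For an arbitrary dataset, a limit predictor has more than two knots in at most one of the intervals $[x_j,x_{j+1}]$.*

## 5 Proof of the Main Results

### 5.1 Roadmap of the Argument

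For Theorem 1, we first construct a vector $r^\circ$ whose potential $V_{r^\circ}$ is nonnegative and vanishes on segments (Lemma 5.1). Perturbing $r^\circ$ at order $1/\kappa$ produces Gibbs measures that converge to densities on these segments (Lemma 5.2). This gives an $M$-parameter family of candidate limits, and distinct parameters correspond to distinct labels (Lemma 5.3). A fixed point argument then shows that the family covers an open set of datasets and contains their true limits (Lemma 5.4). It remains to compute the curvature. Theorem 2 follows by solving a moment problem within the same family.

For Theorem 3, homogeneity lets us integrate out $a$ and $|u|$. The result is an explicit density on the circle, from which both sides of the threshold can be read.

### 5.2 Proof of Theorem 1

A *steepest piece* is a maximal interval on which $\sigma(z)=\pm\ell z+\gamma$. We say that $\sigma$ has *type I* if some steepest piece has $\gamma\neq0$, and *type II* otherwise. Let $\eta=0$ in type I, and let $\eta>0$ be a parameter in type II. In both cases, $\eta\gamma=0$ on every steepest piece.

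Put $e_1=\tilde x_1$ and $e_2=\tilde x_2-\tilde x_1$, which are linearly independent. We assume:

**(C1)** $e_1\cdot e_2>0$.

Define
$$
n=|e_2+\eta e_1|,\qquad p=\frac{e_2+\eta e_1}n,\qquad r^\circ=\frac{(\eta-1,1,0,\dots,0)}{\ell n},\qquad\zeta_i=p\cdot\tilde x_i .
$$
By (C1), $0<\zeta_1<\zeta_2$. Let $T$ be the open set of $t\ne0$ for which $t\zeta_1$ and $t\zeta_2$ lie in the interior of the same steepest piece. Let $\chi(t)$ be the sign of the slope on that piece, and put $\theta_t=(\chi(t)t,\,tp)$. We write $g^\circ=g_{r^\circ}$, and $u^\perp$ for the component of $u$ orthogonal to $p$.

**Lemma 5.1 (Segments of minima).**

*(a) $|u|^2-g^\circ(u)^2\ge c|u^\perp|^2$ for all $u$, with $c>0$ locally uniform in $(X,\eta)$.*

*(b) If $u\cdot\tilde x_1$ and $u\cdot\tilde x_2$ lie in one steepest piece, of slope $\chi\ell$, then $g^\circ(u)=\chi\,p\cdot u$.*

*(c) $|g^\circ(tp)|<|t|$ for all but finitely many $t\notin T$.*

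*In particular, $V_{r^\circ}(\theta)\ge\frac c2|u^\perp|^2$, and $V_{r^\circ}(\theta_t)=0$ for $t\in T$.*

*Proof.* We have
$$
\ell n\,g^\circ(u)=\big[\sigma(u\cdot\tilde x_2)-\sigma(u\cdot\tilde x_1)\big]+\eta\,\sigma(u\cdot\tilde x_1).
$$
Since $\eta\gamma=0$, this gives (b). With $q=(e_2-\eta e_1)/n$, it also gives
$$
|g^\circ(u)|\le\frac{|u\cdot e_2|+\eta|u\cdot e_1|}n=\max\{|p\cdot u|,|q\cdot u|\}. \tag{5.1}
$$
In type I, $q=p$, and (a) holds with $c=1$. In type II, (C1) gives $|q|<1$, and (a) holds with $c=1-|q|^2$.

If $|g^\circ(tp)|=|t|$, then (5.1) is an equality at $u=tp$. This forces $|\sigma(t\zeta_2)-\sigma(t\zeta_1)|=\ell|t|(\zeta_2-\zeta_1)$. For $t\ne0$, both points then lie in one closed steepest piece. If moreover $t\notin T$, one of them is a breakpoint, which leaves finitely many values of $t$. ∎

We impose two further conditions, both open in $(X,\eta)$.

**(C2)** Every steepest piece contains $t\zeta_1$ and $t\zeta_2$ in its interior for some $t\ne0$.

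**(C3)** For each $j\ge3$, there is $t_j\in T$ such that $t_j\zeta_j\in\mathcal B$, while $t_j\zeta_i$ is not a breakpoint for any $i\neq j$.

A parameter $\psi=(\eta,s)$ is *admissible* for $X$ if (C1)–(C3) hold, $s\in\mathcal D$, and, in type II, $s_1=0$. In either type, $\psi$ has $M$ free coordinates, and admissibility is an open condition on $X$ and these coordinates. Define a probability density $\nu$ on $\mathbb R$ and a function $F$ by
$$
\nu(t)\propto\mathbf 1_T(t)\,e^{-V_s(\theta_t)}=\mathbf 1_T(t)\,e^{-t^2+s\cdot\Phi(\theta_t)},\qquad F(\zeta)=\int_T\chi(t)\,t\,\sigma(t\zeta)\,\nu(t)\,dt . \tag{5.2}
$$
The density $\nu$ has Gaussian tails by (3.2). For $\kappa>1$, put
$$
r_\kappa(\psi)=(1-1/\kappa)\,r^\circ+s/\kappa .
$$
Since $|g^\circ(u)|\le|u|$ and $s\in\mathcal D$, we have $r_\kappa(\psi)\in\mathcal D$.

**Lemma 5.2 (Limit of the Gibbs measures).** *As $\kappa\to\infty$, the predictor of $\rho_{\kappa,r_\kappa(\psi)}$ at $x$ converges to $F(p\cdot\tilde x)$, locally uniformly in $(X,\psi,x)$ with $\psi$ admissible. The limit is jointly continuous.*

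*Proof.* Both claims follow if we prove convergence along arbitrary sequences $\kappa_k\to\infty$ and $(X_k,\psi_k,x^{(k)})\to(X,\psi,x)$. We mark the corresponding objects by a subscript $k$. Since $V_r$ is affine in $r$,
$$
\kappa V_{r_\kappa(\psi)}=(\kappa-1)V_{r^\circ}+V_s .
$$
Let $\epsilon_k=(\kappa_k-1)^{-1/2}$, and choose linear isometries $Q_k:\mathbb R^d\to p_k^\perp$. Make the change of variables
$$
u=tp_k+\epsilon_kQ_kv,\qquad a=g_k^\circ(u)+\epsilon_k\alpha ,
$$
which has constant Jacobian. By (3.1), the density of $(t,v,\alpha)$ is proportional to
$$
W_k=\exp\Big\{-\frac{\alpha^2}2-\frac{|u|^2-g_k^\circ(u)^2}{2\epsilon_k^2}-V_{s_k}(\theta)\Big\}.
$$
Lemma 5.1(a), the bound (3.2) and $|\theta|\ge|t|$ give, uniformly for large $k$,
$$
(1+|\theta|^2)\,W_k\le Ce^{-c(\alpha^2+|v|^2+t^2)} .
$$

Fix $(t,v,\alpha)$ with $t\in T$. For large $k$, Lemma 5.1(b) applies and gives $|u|^2-g^\circ_k(u)^2=\epsilon_k^2|v|^2$. Hence $\theta\to\theta_t$ and
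$$
W_k\to e^{-(\alpha^2+|v|^2)/2}\,e^{-V_s(\theta_t)}.
$$
For all but finitely many $t\notin T$, Lemma 5.1(c) gives $W_k\to0$. The set $T$ has positive measure by (C2), and $|\phi(x^{(k)},\theta)|\le C|\theta|^2$. Dominated convergence, applied to $\int\phi\,W_k$ and $\int W_k$, proves the claim. ∎

In view of (3.3), the labels associated with $\psi$ are
$$
Y_{X,\bar\lambda}(\psi)=\int_T\Phi(\theta_t)\,\nu(t)\,dt+\bar\lambda Mr^\circ .
$$

**Lemma 5.3 (Injectivity).** *For every $X$ and $\bar\lambda\ge0$, the map $Y_{X,\bar\lambda}$ is injective on the admissible parameters.*

*Proof.* Suppose that $\psi$ and $\psi'$ have the same image, and mark the objects of $\psi'$ by primes. For $t\in T$,
$$
(r^\circ-r^{\circ\prime})\cdot\Phi(\theta_t)=V_{r^{\circ\prime}}(\theta_t)-V_{r^\circ}(\theta_t)=V_{r^{\circ\prime}}(\theta_t),
$$
and symmetrically for $t\in T'$. Taking the inner product of the difference of the two images with $r^\circ-r^{\circ\prime}$ gives
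$$
0=\int V_{r^{\circ\prime}}(\theta_t)\,\nu+\int V_{r^\circ}(\theta'_t)\,\nu'+\bar\lambda M|r^\circ-r^{\circ\prime}|^2 .
$$
All three terms are nonnegative, so the first one vanishes. By Lemma 5.1, $p$ is parallel to $p'$, and therefore $\eta=\eta'$.

Now $\nu$ and $\nu'$ live on the same set $T$ and give $\Phi(\theta_t)$ the same mean. With $v=s-s'$, this yields
$$
\int_T(\nu-\nu')\log\frac{\nu}{\nu'}=v\cdot\int_T\Phi(\theta_t)(\nu-\nu')=0 .
$$
Thus $\nu=\nu'$, and the function $v\cdot\Phi(\theta_t)=\chi(t)\,t\sum_iv_i\sigma(t\zeta_i)$ is constant on $T$.

At the point $t_j$ of (C3), the $j$-th summand is the only one with a kink. Hence $v_j=0$ for $j\ge3$. On the part of $T$ belonging to a steepest piece with intercept $\gamma$, what remains is
$$
\ell(v_1\zeta_1+v_2\zeta_2)\,t^2+\chi\gamma(v_1+v_2)\,t .
$$
Both coefficients must vanish. In type I, (C2) lets us take $\gamma\ne0$, and $\zeta_1\ne\zeta_2$ gives $v_1=v_2=0$. In type II, $v_1=0$ by admissibility, and so $v_2=0$. ∎

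**Lemma 5.4 (Selection and stability).** *Let $\psi$ be admissible for $X$, let $\bar\lambda\ge0$, and put $y=Y_{X,\bar\lambda}(\psi)$.*

*(a) As $\lambda\to\bar\lambda$ and $\kappa\to\infty$, the Gibbs predictor of $(X,y)$ eventually exists and converges locally uniformly to $F(p\cdot\tilde x)$.*

*(b) If $(X',y',\bar\lambda')$ is close enough to $(X,y,\bar\lambda)$, with $\bar\lambda'\ge0$, then $y'=Y_{X',\bar\lambda'}(\psi')$ for an admissible $\psi'$ as close to $\psi$ as desired.*

*Proof.* The map $Y_{X,\bar\lambda}$ is continuous and injective on a neighbourhood of $\psi$ in $\mathbb R^M$. By Lemma 5.2, the continuous maps
$$
\psi'\mapsto\int\Phi\,\rho_{\kappa,r_\kappa(\psi')}+\lambda M\,r_\kappa(\psi')
$$
converge to it uniformly near $\psi$. Lemma A.1 gives parameters $\psi_k\to\psi$ at which these maps take the value $y$. Then $r_{\kappa_k}(\psi_k)$ solves (3.3), and Lemma 5.2 gives (a).

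For (b), apply Lemma A.1 to the maps $Y_{X',\bar\lambda'}$ along any sequence $(X',y',\bar\lambda')\to(X,y,\bar\lambda)$. ∎

We next compute the curvature. For $\zeta\ne0$,
$$
F'(\zeta)=\int_T\chi(t)\,t^2\,\sigma'(t\zeta)\,\nu(t)\,dt, \tag{5.3}
$$
which is continuous on $\mathbb R\setminus\{0\}$. Call $\zeta\ne0$ *regular* if, for every $z\in\mathcal B$, neither $z\zeta_1/\zeta$ nor $z\zeta_2/\zeta$ is a breakpoint. All but finitely many $\zeta$ are regular. Write $\sigma'$ as a constant plus a sum of steps, and differentiate (5.3). At every regular point, this gives
$$
F''(\zeta)=\frac{\operatorname{sign}\zeta}{\zeta^4}\sum_{z\in\mathcal B:\;z/\zeta\in T}c_z\,z^3\,\chi(z/\zeta)\,\nu(z/\zeta). \tag{5.4}
$$
Near a regular point, the index set and the signs in this sum are locally constant in $(\zeta,X,\psi)$.

*Proof of Theorem 1.* Fix a unit vector $e\in\mathbb R^d$, and take $x_1=e$ and $x_2=(1+\delta)e$. In type II, take $\eta=\delta$. Then (C1) holds, and $p=(e,0)$ in type I and $p=(2e,1)/\sqrt5$ in type II. Since $\zeta_2/\zeta_1\to1$ as $\delta\to0$, we can fix $\delta>0$ so that (C2) holds. Take $s=0$. Then $\nu\propto\mathbf 1_Te^{-t^2}$, and $F$ does not depend on the remaining inputs.

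We claim that $F''\ne0$ at some regular point. Suppose not. Then $F'$ is constant on $(0,\infty)$, with value $F'(\zeta_1)=\ell\int t^2\nu$. Since $|\sigma'|\le\ell$, equation (5.3) forces $\sigma'(t\zeta)=\chi(t)\ell$ for every $\zeta>0$ and almost every $t\in T$. Hence $\sigma$ is linear on one of the two half-lines, and all elements of $\mathcal B$ have the same sign.

Since $\mathcal B\neq\emptyset$, we can choose a regular $\zeta$ with $z/\zeta\in T$ for some $z\in\mathcal B$. Near $\zeta$, the sum in (5.4) is a nontrivial linear combination of the functions $e^{-z^2/\zeta^2}$, and the numbers $z^2$ are distinct. Such a combination cannot vanish on an interval. This contradiction proves the claim.

Let $I$ be a nondegenerate compact interval of regular points on which $F''\ne0$. Choose $x_3,\dots,x_M\in\mathbb Re$ so that $\zeta_3,\dots,\zeta_M$ lie in the interior of $I$, and no ratio of two of them equals $z/z'$ with $z,z'\in\mathcal B$. Since $F''(\zeta_j)\ne0$, formula (5.4) provides $z\in\mathcal B$ with $t_j=z/\zeta_j\in T$. For $i\neq j$, the point $t_j\zeta_i$ is not a breakpoint: this follows from the definition of $T$ if $i\le2$, and from the choice of ratios if $i\ge3$. Thus (C3) holds, and all the $\zeta_i$ are distinct.

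Put $y=Y_{X,\bar\lambda}(\psi)$. By Lemma 5.4, every dataset near $(X,y)$ satisfies (i), with a parameter near $\psi$. By (5.4) and compactness, the corresponding $F''$ remains continuous and nonzero on $I$. The perturbed $\zeta_3,\dots,\zeta_M$ remain in the interior of $I$, which gives (ii). ∎

### 5.3 Proof of Theorem 2

The only steepest piece is $[0,h]$, so $\sigma$ has type II. Since $\sigma$ is bounded, $\mathcal D=\mathbb R^M$. The line through the first two data points is $\Delta_1x+b_0$, where $b_0=(\Delta_0-\Delta_1)x_1>0$. Put
$$
\eta=\frac{b_0(x_2-x_1)}{\Delta_1-b_0x_1},
$$
which is positive by assumption. Then $p$ is a positive multiple of $(\Delta_1,b_0)$, so $y_1/\zeta_1=y_2/\zeta_2$. We have $T=(0,h/\zeta_2)$ and $\theta_t=(t,tp)$. Conditions (C1)–(C3) hold with $t_j=h/\zeta_j$. We extend the notation $\theta_t$ to the endpoints $0$ and $t_2=h/\zeta_2$.

Consider the polygonal function through $(0,0),(\zeta_1,y_1),\dots,(\zeta_M,y_M)$, continued as a constant to the right. By the assumption on the slopes, it equals $\sum_{j\ge2}k_j\min\{\zeta,\zeta_j\}$ with all $k_j>0$. Since $\phi(x_i,\theta_{t_j})=t_j^2\min\{\zeta_i,\zeta_j\}$, we obtain
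$$
y=\sum_{j\ge2}\alpha_j\Phi(\theta_{t_j}),\qquad\alpha_j=\frac{k_j\zeta_j^2}{h^2}>0,\qquad\sum_{j\ge2}\alpha_j\le\frac{\zeta_My_M}{h^2}<1. \tag{5.5}
$$
The last inequality uses $\zeta_M\le\sqrt{1+x_M^2}$.

Drop the first coordinate. The matrix $(\min\{\zeta_i,\zeta_j\})_{i,j\ge2}$ is invertible, so (5.5) places $y$ in the interior of the simplex with vertices $0=\Phi(\theta_0)$ and $\Phi(\theta_{t_j})$, $j\geq 2$. Consequently, $\sup_{t\in T}s\cdot(\Phi(\theta_t)-y)>0$ for every nonzero $s$ with $s_1=0$. The convex function
$$
s\mapsto\log\int_Te^{-t^2+s\cdot(\Phi(\theta_t)-y)}\,dt
$$
therefore tends to infinity along every ray of $\{s_1=0\}$, and it has a minimizer on this subspace.

At the minimizer, $\int\Phi_i(\theta_t)\,\nu=y_i$ for $i\ge2$. The same holds for $i=1$, because $\Phi_1/\Phi_2=\zeta_1/\zeta_2=y_1/y_2$ on $T$. Thus $y=Y_{X,0}(\psi)$ for an admissible $\psi$.

By Lemma 5.4, for every small $\bar\lambda\ge0$ the predictor converges to a function $F(p\cdot\tilde x)$ of the form (5.2). Both entries of $p$ are positive, so this function is $C^1$ on $[0,\infty)$. Finally, (5.4) gives
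$$
F''(\zeta)=-h^3\zeta^{-4}\,\nu(h/\zeta)<0\qquad\text{for }\zeta>\zeta_2 .\qquad∎
$$

### 5.4 Proof of Theorem 3

Here $\sigma$ is positively homogeneous, so $\mathcal D=\{r:\max_{S^1}|g_r|<1\}$. The functions $\omega\mapsto\sigma(\omega\cdot\tilde x_i)$ on $S^1$ have distinct kinks and are therefore linearly independent. Hence $\mathcal D$ is bounded, locally uniformly in $X$, and $R<\infty$.

**Reduction to the circle.** Integrating (3.1) over $a$ and then over $|u|$ gives
$$
Z(r)=\sqrt{2\pi}\,\kappa^{-3/2}J(r),\qquad J(r)=\int_{S^1}\frac{d\omega}{1-g_r(\omega)^2}.
$$
If $r\in\partial\mathcal D$, the Lipschitz function $1-g_r^2$ has a zero, so the integral diverges. By Fatou's lemma, $J\to\infty$ at $\partial\mathcal D$. Thus $E$ has a minimizer $r\in\mathcal D$, and the Gibbs predictor exists.

For a signed measure or density $\mu$ on $S^1$, write $f[\mu](x)=\int\sigma(\omega\cdot\tilde x)\,d\mu(\omega)$. With $g=g_r$, the same two integrations give
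$$
f_{\beta,\lambda}=f[\mu],\qquad\mu=\frac2{\kappa J}\,\frac g{(1-g^2)^2}. \tag{5.6}
$$
The main estimate follows at once:
$$
\int(1-|g|)\,|\mu|=\frac1{\kappa J}\int\frac{2|g|}{1+|g|}\cdot\frac1{1-g^2}\le\frac1\kappa . \tag{5.7}
$$
Since $g$ and $\mu$ have the same sign, (3.3) gives
$$
\int|g||\mu|=r\cdot f_{\beta,\lambda}(X)\le r\cdot y\le R,\qquad\text{and hence}\qquad\|\mu\|\le R+1/\kappa. \tag{5.8}
$$

**Proof of (i).** The $2M$ directions orthogonal to some $\tilde x_i$ cut $S^1$ into arcs shorter than $\pi$. On each of them, $g(\omega)=q\cdot\omega$ for some vector $q$. Discard the arcs with $q=0$, where $\mu=0$, and cut the others at the zero of $g$, if there is one.

On each resulting arc, let $\omega^*$ maximize $|g|$. In terms of the angle $\vartheta$ from $\omega^*$, we have $|g|=|g(\omega^*)|\cos\vartheta+B\sin\vartheta$ for a constant $B$. Maximality gives $B\sin\vartheta\le0$ on the arc. Since $0<|g(\omega^*)|\le1$, it follows that $|g|\le\cos\vartheta$, that is,
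$$
1-|g(\omega)|\ge\tfrac12|\omega-\omega^*|^2 . \tag{5.9}
$$

Move the mass of $\mu$ on each arc to its point $\omega^*$, and let $\hat f$ be the resulting predictor. Each $\omega^*$ is either orthogonal to some $\tilde x_i$, which gives a knot at $x_i$, or parallel to $q$, which happens at most once per original arc. So $\hat f$ has at most $3M$ knots. By Cauchy–Schwarz, (5.7) and (5.9),
$$
|f_{\beta,\lambda}(x)-\hat f(x)|\le\ell|\tilde x|\int|\omega-\omega^*|\,|\mu|\le\ell|\tilde x|\sqrt{2\|\mu\|/\kappa}.
$$
Together with (5.8), this proves (i).

**Proof of (ii).** Let $\kappa\to\infty$. Every subsequence has a further subsequence along which $r\to\bar r$ and $\mu$ converges weakly to a signed measure $\bar\mu$. The predictors are equi-Lipschitz, so they converge locally uniformly to $f[\bar\mu]$. Equations (3.3) and (5.7), with the lower semicontinuity of the norm, give
$$
\max_{S^1}|g_{\bar r}|\le1,\qquad\int g_{\bar r}\,d\bar\mu=\|\bar\mu\|,\qquad y=f[\bar\mu](X)+\bar\lambda M\bar r. \tag{5.10}
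$$
Thus $\bar\mu$ is carried by the *contact set* $\{|g_{\bar r}|=1\}$. This set is finite, because the argument for (5.9) also applies to $g_{\bar r}$. Hence $f[\bar\mu]$ is piecewise linear.

**Proof of (iii).** Let $\kappa$ be bounded, so that $\lambda=\kappa/\beta\to0$. The inequality $E(r)\le E(0)$ gives $J(r)\le2\pi e^{\kappa R}$. Therefore $r$ stays in a compact subset of $\mathcal D$. By (5.6), (5.8) and linear independence,
$$
\frac{c|r|^2}\kappa\le\frac2{\kappa J}\int g^2\le r\cdot y ,
$$
so $r/\kappa$ is bounded. Pass to a subsequence with $\kappa\to\bar\kappa$ and $r/\kappa\to s$. Then $\bar\kappa s\in\mathcal D$, and $\mu$ converges uniformly to the continuous density
$$
\bar\mu=\frac2{J(\bar\kappa s)}\,\frac{g_s}{(1-\bar\kappa^2g_s^2)^2}. \tag{5.11}
$$
By (3.3), $f[\bar\mu](X)=y$. In particular, $s\ne0$.

Let $\omega_x=(1,-x)/\sqrt{1+x^2}$. For any continuous density $\mu$, differentiating twice gives
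$$
f[\mu]''(x)=c_0\,(1+x^2)^{-3/2}\big(\mu(\omega_x)+\mu(-\omega_x)\big), \tag{5.12}
$$
where $c_0\neq0$ is the jump of $\sigma'$ at $0$. So $f[\bar\mu]$ is $C^2$.

The density (5.11) is an odd, strictly increasing function of $g_s$, and $\sigma(z)+\sigma(-z)=c_0|z|$. Hence $f[\bar\mu]''(x)=0$ if and only if $\sum_is_i|x_i-x|=0$. Suppose this holds throughout $[x_1,x_M]$. The kinks force $s_2=\dots=s_{M-1}=0$, and the two endpoints then force $s_1=s_M=0$. This contradicts $s\neq0$.

Every schedule has a subsequence covered by (ii) or (iii), so limit predictors always exist. ∎

## 6 Three Knots in an Interval

We now prove Theorem 4. For ReLU, put
$$
G^\pm(\xi)=\sum_ir_i\big(\pm(x_i-\xi)\big)_+,\qquad H(\xi)=\sqrt{1+\xi^2},
$$
so that $g_r(\pm\omega_\xi)=G^\pm(\xi)/H(\xi)$. For a pair satisfying (5.10), we have $|G^\pm|\le H$, and a knot at $\xi$ requires equality for one of the two signs.

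### 6.1 The Example

For $r=r^*$, the functions $G^\pm$ are as follows.

| | $\xi\le-2$ | $[-2,-\frac43]$ | $[-\frac43,\frac43]$ | $[\frac43,2]$ | $\xi\ge2$ |
|---|---|---|---|---|---|
| $G^+$ | $-\frac{13}{20}\xi-\frac45$ | $\frac74\xi+4$ | $-\frac54\xi$ | $\frac52(\xi-2)$ | $0$ |
| $G^-$ | $0$ | $\frac{12}5(\xi+2)$ | $\frac45-\frac35\xi$ | $\frac{63}{20}(\xi-\frac43)$ | $\frac{13}{20}\xi+\frac45$ |

We check that $|G^\pm|\le H$.

- On $\xi\le-2$, we have $0<G^+<|\xi|$.
- On $[-2,-\frac43]$, we have $0<G^+\le\frac53\le H$ and $0\le G^-\le\frac85$.
- On $[-\frac43,\frac43]$, we have $|G^+|\le H$, with equality only at the endpoints. By Cauchy–Schwarz, $|G^-|\le H$, with equality only at $-\frac34$.
- On $[\frac43,2]$, we have $|G^+|\le\frac53\le H$.
- On $[\frac43,\infty)$, we have $G^-\ge0$. The difference $G^--H$ increases up to $\xi=2$ and then decreases, with maximum $\frac{21}{10}-\sqrt5<0$.

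In the remaining directions $(0,\pm1)$, the values of $g_{r^*}$ are $\frac{13}{20}$ and $0$. The contact set of $r^*$ therefore consists of $\omega_{-4/3}$, $-\omega_{-3/4}$ and $\omega_{4/3}$, with signs $+,+,-$. The measure
$$
\mu^*=\tfrac53\,\delta_{\omega_{-4/3}}+\tfrac54\,\delta_{-\omega_{-3/4}}-\tfrac53\,\delta_{\omega_{4/3}}
$$
has $f[\mu^*]=f^*$, and $(r^*,\mu^*)$ satisfies (5.10).

**Proof of (i).** We show that no other pair $(r,\mu)$ satisfies (5.10). Subtract the two equations for $y$ and take the inner product with $r-r^*$:
$$
0=\Big(\|\mu\|-\int g_{r^*}\,d\mu\Big)+\Big(\|\mu^*\|-\int g_r\,d\mu^*\Big)+4\bar\lambda|r-r^*|^2 .
$$
Each term is nonnegative, so each vanishes. By the second term, the function $G^+$ of $r$ takes the values $\pm\frac53$ at $\mp\frac43$, and its function $G^-$ is tangent to $H$ at $-\frac34$. On $[x_2,x_3]$, the affine function $G^+$ determines $(r_3,r_4)$, and $G^-$ determines $(r_1,r_2)$. Hence $r=r^*$.

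It follows that $\mu$ is carried by the three contact points and that $f[\mu](X)=f^*(X)$. The three neurons in $f^*$ take the linearly independent values $(0,0,\frac83,\frac{10}3)$, $(\frac54,\frac7{12},0,0)$ and $(0,0,0,\frac23)$ on $X$. Thus $\mu=\mu^*$, and so $f_{\beta,\lambda}\to f^*$.

Now take datasets converging to $(X,y)$, and pairs $(r_k,\mu_k)$ satisfying (5.10) for them. These pairs are bounded, and (5.10) passes to weak limits. By uniqueness, $(r_k,\mu_k)\to(r^*,\mu^*)$. For large $k$, the contact set of $r_k$ therefore lies in small neighbourhoods of the three points above, and $\mu_k$ has mass in each of them.

Near $-\frac34$ there is only one contact, by strict convexity of $H$. Near $x_2$ and $x_3$, the function $|G^+|$ has slope greater than $1$ on the left and less than $-1$ on the right, and this persists for large $k$. Since $|H'|<1$, the contacts there lie exactly at the perturbed inputs $x_2$ and $x_3$. So $f[\mu_k]$ has exactly three knots in $[x_2,x_3]$. ∎

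### 6.2 Optimality

**Proof of (ii).** We first show that $J\le C\sqrt\kappa$ for $\kappa\ge1$. Let $\delta=1/(2\kappa(R+1))$. On the set $\{1-g^2\le\delta\}$ we have $2|g|\ge1$, so (5.6) gives $(1-g^2)^{-1}\le\delta\kappa J|\mu|$. By (5.8), this set contributes at most $J/2$ to $J$. Elsewhere, by (5.9), the integrand is either $1$ or at most $1/\max\{\delta,\frac12|\omega-\omega^*|^2\}$. That part contributes $O(\delta^{-1/2})$, and the bound follows.

On a fixed small arc around $-\omega_{-3/4}$, write $g(\omega)=q\cdot\omega$. Since $r\to r^*$, we have $q\to-\omega_{-3/4}$. The direction of $q$ eventually lies in this arc, so $|q|<1$. Put $\epsilon^2=1-|q|^2$, which tends to $0$, and let $\vartheta$ be the angle from $q$. Then $1-g^2=\epsilon^2+|q|^2\sin^2\vartheta$. Up to constant factors, on this arc,
$$
\mu\asymp\frac1{\kappa J\,(\epsilon^2+\vartheta^2)^2}.
$$
The mass of the arc tends to $\frac54$, so $\kappa J\epsilon^3\asymp1$. It follows that $\epsilon\ge c\kappa^{-1/2}$, and that $\mu\ge c/\epsilon$ for $|\vartheta|\le\epsilon$.

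In the opposite directions, $g\to\frac34$, so $\mu>0$ there. By (5.12), $f_{\beta,\lambda}''\ge c/\epsilon$ on an interval of length $\epsilon$ near $-\frac34$. A function with $K$ knots is affine on a subinterval of length $L=\epsilon/(K+1)$. Taking a second difference on this subinterval shows that its error is at least $cL^2/(16\epsilon)$, which proves (ii). ∎

**Proof of (iii).** The difference $G^+-G^-=\sum_ir_i(x_i-\xi)$ is affine on $\mathbb R$, so it takes both signs on at most one interval $[x_j,x_{j+1}]$. On every other interval, $\max\{G^+,G^-\}$ and $-\min\{G^+,G^-\}$ are affine and lie below the strictly convex function $H$. Each of them touches $H$ at most once, so there are at most two knots. ∎

## 7 Comparison with Related Work

The piecewise linearity theorems of [SKM22, LJM26] and the sparsity theorems of [dDB20, BF23, DBC26] concern ReLU. Theorem 1 shows that homogeneity is necessary for this kind of conclusion. Curved minimizers were known when the biases are unpenalized [SESS19, Han21]. Here every parameter is penalized, and the curved function is the one that training selects. In Theorem 2 with $\bar\lambda=0$, the weights (5.5), completed by an atom at $0$, define a piecewise linear interpolant with the same second moment $2\,r^\circ\cdot y$ as the curved limit. The entropy breaks this tie in favour of the curved function.

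The functions $H^2-(G^\pm)^2$ are the quadratic polynomials that define the cluster set in [SKM22]. The exponent $7/4$ arises there from bounding the partition function and a curvature integral separately, whereas in (5.7) the partition function cancels. For $\lambda=\beta^{-\alpha}$, the result of [SKM22] covers $\alpha<4/7$, and that of [LJM26] covers $\alpha=0$. By Theorem 3, the exact range on the line is $\alpha<1$. For $\alpha>1$, formula (5.11) with $\bar\kappa=0$ shows that the limit is a kernel interpolant. For ReLU, the kernel is the arc-cosine kernel of [CS09].

We remove the truncation before the noise vanishes, while [SKM22] allows any truncation level $m>e^{K\beta}$. By Lemma 3.2, our examples hold in that setting when $m$ grows fast enough. We claim the upper bounds only for our order of limits.

## 8 Concluding Remarks

The piecewise linear bias of noisy SGD requires a homogeneous activation and a weight decay that dominates the temperature. Under these two conditions, the bound of three knots is optimal for ReLU, and so is the rate $(\beta\lambda)^{-1/2}$.

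Several questions remain. Our classification assumes $\sigma(0)=0$. For non-homogeneous activations we identify the limit on open sets of data, and it would be useful to know how likely curvature is for random data. Finally, our results describe stationary states, and they do not say how long SGD takes to spread its neurons along a segment.

## A Technical Results

### A.1 Minimizers and Truncation

*Proof of Lemma 3.1.* Let $\rho^*=\rho_{\kappa,r}$. Expand the squared loss around $f_{\rho^*}(X)$, and use (3.3) together with $\lambda V_r=-\beta^{-1}\log(Z\rho^*)$. For every density $\rho$ with finite second moment, this gives
$$
\mathcal F(\rho)-\mathcal F(\rho^*)=\frac1{2M}|f_\rho(X)-f_{\rho^*}(X)|^2+\frac1\beta\int\rho\log\frac\rho{\rho^*}.
$$
The right side is positive unless $\rho=\rho^*$ almost everywhere. ∎

*Proof of Lemma 3.2.* Let $r\in\mathcal D$ solve (3.3), and define $\Phi_m$ and $E_m$ with $\phi_m$ in place of $\phi$. By (3.2) and the definition of a truncation,
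$$
r'\cdot\Phi_m(\theta)\le\tfrac{1-\delta}2|\theta|^2+C|\theta|+o(1)(1+|\theta|^2),
$$
uniformly for $r'$ near $r$. For large $m$, the truncated Gibbs weights therefore share one Gaussian bound.

Dominated convergence gives $E_m\to E$ near $r$, and convexity makes the convergence locally uniform. Since $r$ is the strict minimizer of $E$, the minimizers $r_m$ of $E_m$ converge to $r$. Each $r_m$ solves the truncated version of (3.3). By the identity in the previous proof, its Gibbs density minimizes the truncated free energy. A second application of dominated convergence gives $f^m_{\beta,\lambda}(x)\to f_{\beta,\lambda}(x)$. ∎

### A.2 Stability of Preimages

**Lemma A.1.** *Let $Y$ be a continuous injective map from a neighbourhood of $\psi\in\mathbb R^M$ to $\mathbb R^M$. Let $Y_k$ be continuous maps converging to $Y$ uniformly near $\psi$, and let $y_k\to Y(\psi)$. Then, for large $k$, there are points $\psi_k\to\psi$ with $Y_k(\psi_k)=y_k$.*

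*Proof.* By invariance of domain, $Y^{-1}$ is defined and continuous on a small closed ball centred at $Y(\psi)$. On this ball, the maps $z\mapsto z-Y_k(Y^{-1}(z))+y_k$ converge uniformly to the centre. For large $k$, Brouwer's theorem therefore gives fixed points $z_k$, and $z_k\to Y(\psi)$. Take $\psi_k=Y^{-1}(z_k)$. ∎
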